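\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\SNR}{\textsf{SNR}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Capacity Pre-log of Discrete-time Wiener Phase Noise Channels
with Oversampling and Non-adaptive Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrete-time Wiener phase noise channel with oversampling, and without
filtering-induced fading, is studied for a receiver of finite resolution.
Every sample is rotated, and each of its two components is compared with $K$
thresholds. The rotations and thresholds may vary arbitrarily with time but are
fixed in advance. The capacity pre-log is determined when the number of samples
per symbol grows as $\SNR^\alpha$, $0<\alpha\le1$, and $K$ grows as
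$\SNR^\kappa$, where SNR is the signal-to-noise ratio. For one-bit converters
the pre-log is $\min\{22\alpha/21,\,(3+43\alpha)/48,\,3(1+\alpha)/8\}$.
At the square-root sampling rate, where Ghozlan and Kramer achieved $3/4$ with
unquantized samples, this equals $49/96$. The pre-log $3/4$ is attainable if and
only if $\alpha\ge1/2$ and $\alpha+2\kappa\ge1$.
\end{abstract}

\section{Introduction}
The phase of a free-running oscillator drifts like a Wiener process
\cite{Demir}. With one sample per symbol, this drift limits the capacity pre-log
of the discrete-time channel to $1/2$ \cite{Lapidoth}. Ghozlan and Kramer
\cite{GK14,GK17} found that faster sampling recovers part of the loss. If the
number $L$ of samples per symbol is proportional to the square root of the
signal-to-noise ratio (SNR), then the amplitude carries a pre-log of $1/2$ and
the phase carries another $1/4$. Upper bounds were given by Barletta and Kramer
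\cite{BK15} and by Barletta and Rini \cite{BR17,BR20}. For $L$ of order
$\SNR^\alpha$ with $0\le\alpha\le1$, the pre-log is now known to be
\cite[Th.~8]{BR20}
\begin{align}
\min\{(1+\alpha)/2,\ 3/4\}. \label{eq:unq}
\end{align}

These results assume samples of unlimited precision, whereas fast converters
tend to be coarse. For channels without phase noise, oversampling is known to
compensate in part for one-bit quantization \cite{Gilbert,Shamai,KochLapidoth}.
Quantization with an unknown phase that is constant over a block is treated in
\cite{SinghMadhow}. For estimating a constant from quantized samples,
Papadopoulos, Wornell and Oppenheim \cite{PWO} showed the value of sweeping the
thresholds with a known sawtooth. We are not aware of a pre-log result for
quantized samples under Wiener phase noise.

We ask how far the precision of the receiver in \cite{GK14} can be reduced, and
at what cost in rate. We keep the discrete-time model of that paper and
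optimize over all non-adaptive schedules of rotations and thresholds for a pair
of scalar converters. The answer is an exact pre-log. For example, one-bit
converters at the square-root sampling rate give $49/96$. This is more than
unquantized symbol-rate sampling gives, while converters that keep their
thresholds at zero give at most $3/8$.

The unusual fractions come from the amplitude. During a symbol the signal
wanders on a circle, and each threshold is a straight line. Where a line cuts
the circle obliquely, a change of radius can be mistaken for a change of phase.
Where it is nearly tangent this confusion is weaker, but the signal is rarely
there. An optimal schedule packs its thresholds into thin rectangles tangent to
randomly chosen circles, even though in some regimes almost all of these
rectangles miss the signal. The converse separates oblique from tangent
crossings, and hides the effect of the former in the phase noise.

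Section~\ref{sec:model} describes the channel and the converters, and
Section~\ref{sec:main} states the results. The lower and upper bounds are proved
in Sections~\ref{sec:lower} and~\ref{sec:upper}, in each case for the amplitude
first and then for the phase. Section~\ref{sec:conc} lists what remains open.

\section{Discrete-time Model}
\label{sec:model}
We write $j=\sqrt{-1}$, $X^n=(X_1,\ldots,X_n)$ and $\lambda=\log\SNR$, with
natural logarithms. All estimates are for sufficiently large $\SNR$. The letter
$c$ denotes positive constants that may change from line to line but do not
depend on $\SNR$, the input or the schedule. We write $f\asymp g$ if $f/g$ lies
between two such constants, and $f\lesssim g$ if $f\le c\lambda^{c}g$. A
quantity is \emph{negligible} if it is at most $e^{-c\lambda^2}$, and an event is
negligible if its probability is. A negligible quantity remains so when
multiplied by a fixed power of $\SNR$. Distances between angles are measured on
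the circle.

After scaling to unit input power, the simplified model of \cite{GK14} is
\begin{align}
Y_k=X_{\lceil k/L\rceil}\,e^{j\Theta(k/L)}+\sigma N_k,\qquad
\sigma^2=\frac{L}{2\,\SNR},\qquad \frac1n\sum_{m=1}^n\E|X_m|^2\le1
\label{eq:model}
\end{align}
for $k=1,\ldots,nL$. The real and imaginary parts of the $N_k$ are independent
standard Gaussian variables. The Wiener process $\Theta(t)$ has variance
$\gamma=2\pi\beta$ per unit time, with $\beta>0$ fixed, and $\Theta(0)$ is
uniform on $[-\pi,\pi)$. The input, the phase noise and the additive noise are
independent. In particular, there is no feedback.

The receiver multiplies $Y_k$ by $e^{-j\psi_k}$ and passes the real and
imaginary parts to two converters. Each converter has at most $K$ distinct
thresholds and outputs the number of thresholds below its input. Thus $K=1$ is
one-bit conversion. A \emph{schedule} specifies $\psi_k$ and both sets of
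thresholds for every $k$. It may depend on $\SNR$ but not on the received
signal. Let $\B_m$ denote the $2L$ converter outputs for symbol $m$, and put
$M=LK$.

\section{Capacity Pre-log}
\label{sec:main}
We define the capacity as
\begin{align}
C(\SNR)=\limsup_{n\to\infty}\frac1n\sup I(X^n;\B^n)
\end{align}
where both the input distribution and the schedule are optimized.

\begin{theorem}\label{thm:main}
Let $L\asymp\SNR^\alpha$ and $K\asymp\SNR^\kappa$, where $0<\alpha\le1$ and
$0\le\kappa\le(1-\alpha)/2$. Put $\mu=\alpha+\kappa$, $s=(1-\alpha)/2$ and
\begin{align}
e_1&=\max\Big\{\frac{\mu+s}{4},\frac{\kappa+s}{2}\Big\}, &
e_2&=\max\Big\{\frac{3\mu}{7},\frac{\mu+2\kappa}{3}\Big\},\\
d_A&=\frac{\mu+\min\{s,e_1,e_2\}}{2}, &
d_\Phi&=\min\Big\{\frac\alpha2,\frac\mu3,\frac{\mu+s}{4}\Big\}.
\end{align}
Then the channel of Section~\ref{sec:model} has
\begin{align}
C(\SNR)=(d_A+d_\Phi)\log\SNR+O(\log\log\SNR).
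\end{align}
The lower bound is attained with independent and identically distributed
(i.i.d.) inputs and a schedule of period $L$.
\end{theorem}

For one-bit converters ($\kappa=0$), the pre-log is
\begin{align}
d_A+d_\Phi=\begin{cases}
22\alpha/21, & 0<\alpha\le7/17\\
(3+43\alpha)/48, & 7/17\le\alpha\le3/5\\
3(1+\alpha)/8, & 3/5\le\alpha\le1.
\end{cases}
\end{align}
For the sampling rate $L=\lceil\beta\sqrt{\SNR}\rceil$ of \cite{GK14} and
$0\le\kappa\le1/4$, we get
\begin{align}
d_A=\frac{11}{32}+\frac{5\kappa}{8},\qquad d_\Phi=\frac16+\frac\kappa3,\qquad
d_A+d_\Phi=\frac{49+92\kappa}{96}.
\end{align}
At $\kappa=(1-\alpha)/2$ the pre-log equals (\ref{eq:unq}), so by data
processing it equals (\ref{eq:unq}) for all larger $\kappa$. For smaller
$\kappa$ we have $d_A+d_\Phi\le3(\mu+s)/4<3/4$. Hence, for $0<\alpha\le1$, the
pre-log is $3/4$ exactly when $\alpha\ge1/2$ and $\alpha+2\kappa\ge1$. This
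forces $\mu\ge3/4$. The square-root sampling rate is the only one that reaches
the pre-log $3/4$ with the smallest exponent $\mu=3/4$ for the number of
comparisons per symbol.

The next result shows that nonzero thresholds are essential when $\alpha<1$.

\begin{theorem}\label{thm:sign}
Let $L\asymp\SNR^\alpha$ with $0<\alpha\le1$. If $K=1$ and every threshold is
zero, then for all inputs and all non-adaptive rotations
\begin{align}
\frac1nI(X^n;\B^n)\le\frac{3\alpha}{4}\log\SNR+O(\log\log\SNR).
\end{align}
\end{theorem}

Both halves of the proof of Theorem~\ref{thm:main} use the same scales. Write
$\nu=K+M\delta^2$, and let $\delta$ be the smallest positive number such that
\begin{align}
\nu\delta^2\ge\sigma\qquad\text{and}\qquad M\nu^2\delta^3\ge\lambda.
\label{eq:delta}
\end{align}
The left sides increase continuously with $\delta$, so at least one of these is
an equality. Define
\begin{align}
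\omega=\min\{1,\nu\delta\},\qquad h=\sqrt{\frac{\max\{\sigma,\delta\}}{M}},\qquad
\varepsilon=\max\big\{L^{-1/2},M^{-1/3},(\sigma/M)^{1/4}\big\}.
\end{align}
Up to constants and powers of $\lambda$, we have $\sigma=\SNR^{-s}$,
$\delta=\SNR^{-\min\{e_1,e_2\}}$, $h=\SNR^{-d_A}$ and
$\varepsilon=\SNR^{-d_\Phi}$. We must therefore prove that
\begin{align}
C(\SNR)=\log\frac1h+\log\frac1\varepsilon+O(\log\lambda). \label{eq:goal}
\end{align}

We record some consequences of (\ref{eq:delta}). The assumption on $\kappa$
gives $K\sigma\le c$, and thus $\delta\lesssim M^{-1/4}$. It follows that
$M/\nu\ge\frac12\min\{L,\delta^{-2}\}$ grows at least as a positive power of
$\SNR$. The second condition in (\ref{eq:delta}) gives $\delta\ge1/M$ because
$\nu\le M$, and it gives $\nu\ge M^{1/7}$ because $\delta^2\le\nu/M$. If
$\nu\delta\le1$, then $\sigma\le\nu\delta^2\le\delta$. If $\nu\delta>1$, then
$M\nu^2\delta^3>M/\nu>\lambda$, so $\sigma=\nu\delta^2>\delta$. In both cases
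\begin{align}
h^2=\frac{\nu\delta^2}{M\omega}\ge\delta^4,\qquad
\frac M\nu\,\omega^3\ge\lambda,\qquad
\sigma\le\frac{c\,\omega^2}{K},\qquad
\frac\delta\omega\lesssim M^{-1/7}. \label{eq:facts}
\end{align}

\section{Lower Bound on Capacity}
\label{sec:lower}
Take i.i.d. inputs with $|X_m|$ uniform on $[1/2,1]$ and an independent uniform
phase. We draw one period of the schedule at random and repeat it in every
symbol.

The building block is the sawtooth of \cite{PWO}. A converter \emph{sweeps}
$[\rho-W,\rho+W]$ during $\ell\le L$ consecutive samples if its thresholds at
the $i$-th sample are
\begin{align}
\rho-W+\frac{2W}{K}\big(k-1+\operatorname{frac}(\xi+i/\ell)\big),
\qquad k=1,\ldots,K
\end{align}
where $\xi$ is uniform on $[0,1)$, drawn independently for each sweep. Together
these $\ell K$ thresholds form an arithmetic progression with step
$g=2W/(\ell K)$. From the outputs $b_1,\ldots,b_\ell$ we form
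$\hat x=\rho-W+g\sum_ib_i$.

\begin{lemma}\label{lem:sweep}
Let the converter inputs be $x_i+\sigma Z_i$, where the $Z_i$ are i.i.d.
standard Gaussian and the $x_i$ are fixed numbers with $|x_i-x_1|\le v\le W/4$.
Suppose $\SNR^{-c}\le W\le\lambda$ and $\sigma\le cW/(\lambda K)$. There is a
number $\eta\lesssim v+g+\sqrt{g\sigma}$ with the following properties.
\begin{enumerate}
\item If $|x_1-\rho|\le W/2$, then $|\E\hat x-\frac1\ell\sum_ix_i|$ is
negligible, and $|\hat x-x_1|\le\eta$ outside a negligible event.
\item If $|x_1-\rho|>W/2$, then $|\hat x-\rho|\ge W/2-\eta$ outside a
negligible event.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $|x_1-\rho|\le W/2$. Averaging over $\xi$ turns $\rho-W+2Wb_i/K$ into
$x_i+\sigma Z_i$ clipped to the swept interval. Clipping requires
$|Z_i|\ge W/(4\sigma)\ge c\lambda$, which proves the claim about the mean.

Now fix $\xi$. The mean of $\sum_ib_i$ is the sum of $\Pr[x_i+\sigma Z_i>a]$
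over all samples $i$ and their thresholds $a$. Replacing every $x_i$ by
$x_1\pm v$ bounds it above and below by Riemann sums of monotone functions of
$a$. Hence $|\E[\hat x|\xi]-x_1|\le v+cg$.

Truncate the $Z_i$ at $\pm\lambda$, which has a negligible effect. Then $b_i$
is random only if sample $i$ has a threshold within $v+\lambda\sigma$ of $x_1$.
At most $1+2(v+\lambda\sigma)/g$ samples do. Each $b_i$ varies by at most
$1+\lambda\sigma K/W\le c$. By Hoeffding's inequality, outside a negligible
event
\begin{align}
|\hat x-\E[\hat x|\xi]|\le c\lambda g\sqrt{1+2(v+\lambda\sigma)/g}
\lesssim v+g+\sqrt{g\sigma}.
\end{align}
For 2), shift all $x_i$ by a common amount towards $\rho$ until
$|x_1-\rho|=W/2$, and use 1) and the monotonicity of $\hat x$ in each $x_i$.
\end{IEEEproof}

\subsection{Amplitude Modulation}
Place $n_w\asymp M/\nu$ disjoint windows of $\ell=\lceil L\delta^2\rceil$
samples in the middle third of the symbol. Note that $\ell K\asymp\nu$, and that
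the samples of a window are at most $\delta^2$ apart in time. For each window,
independently draw a rotation $\psi$ uniformly from $[-\pi,\pi)$ and a center
$\rho$ uniformly from $[-2,2]$. The in-phase converter sweeps
$[\rho-\lambda\omega^2,\rho+\lambda\omega^2]$ and produces $\hat x$. The
quadrature converter sweeps $[-\lambda\omega,\lambda\omega]$ and produces
$\hat y$. The proportions $\omega^2\times\omega$ are those of the rectangle
around a short circular arc, as in Knapp's example in Fourier analysis.

With $\Lambda(x)=\max\{1-|x|,0\}$, give the window the weight
\begin{align}
w=\Lambda\Big(\frac{\hat x-\rho}{\omega^2}\Big)\,
\Lambda\Big(\frac{\hat y}{\omega}\Big).
\end{align}
The amplitude estimate is $\hat r=\sum w\,|\hat x+j\hat y|\big/\sum w$, where
the sums run over the windows and $0/0=0$.

Condition on the amplitude $r$ and put $\zeta=w\,(|\hat x+j\hat y|-r)$. Let
$x_i+jy_i$ be the rotated samples of a window without their additive noise.
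Then $x_1+jy_1=re^{j\phi}$ with $\phi$ uniform. The angles $\phi$ of the
different windows are independent of each other and of the phase noise, because
the rotations are i.i.d. uniform. Since the phase increments inside different
windows are independent, the pairs $(w,\zeta)$ are i.i.d.

Outside a negligible event the phase moves by at most $\lambda\delta$ in a
window, so that
\begin{align}
|y_i-y_1|\le\lambda\delta,\qquad
|x_i-x_1|\le|y_1|\lambda\delta+\lambda^2\delta^2/2.
\end{align}
We apply Lemma~\ref{lem:sweep} conditionally on the phase path, $\psi$ and
$\rho$. Its hypotheses follow from (\ref{eq:facts}), for the in-phase converter
provided that $|y_1|\le2\omega$. Since $\omega/\nu\le\delta$ and
$\sigma/\nu\le\delta^2$, we obtain $\eta\lesssim\delta$ for the quadrature
converter and $\eta\lesssim\omega\delta$ for the in-phase converter. By
(\ref{eq:facts}), these errors are $o(\omega)$ and $o(\omega^2)$, respectively.
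Let
\begin{align}
\mathcal H=\{|x_1-\rho|\le2\omega^2,\ |y_1|\le2\omega\},\qquad
\Pr[\mathcal H]\le c\,\omega^3.
\end{align}
Up to negligible events, $w=0$ outside $\mathcal H$, and $w\ge1/9$ if
$|x_1-\rho|\le\omega^2/2$ and $|y_1|\le\omega/2$. Therefore
$\E w\asymp\omega^3$.

On $\mathcal H$, and again outside a negligible event, Taylor's theorem gives
\begin{align}
|\hat x+j\hat y|-r=\frac{x_1(\hat x-x_1)+y_1(\hat y-y_1)}{r}+\zeta',
\qquad|\zeta'|\lesssim\delta^2. \label{eq:taylor}
\end{align}
The magnitude of (\ref{eq:taylor}) is $\lesssim\omega\delta$. Its mean given
$(\phi,\rho)$ is $\lesssim\delta^2$ in magnitude, by Lemma~\ref{lem:sweep} and
$\E e^{j(\Theta(t+\tau)-\Theta(t))}=e^{-\gamma\tau/2}$. Let $w_1$ be the weight
evaluated at $(x_1,y_1)$. It is a function of $(\phi,\rho)$, and
$|w-w_1|\lesssim\delta/\omega$. Replacing $w$ by $w_1$ thus changes $\zeta$ by
$\lesssim\delta^2$. As $|\zeta|\le c\lambda$ always, negligible events do not
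affect the moments, and
\begin{align}
|\E\zeta|\lesssim\omega^3\delta^2,\qquad
\E\zeta^2\lesssim\omega^3(\omega\delta)^2.
\end{align}
We have $n_w\omega^3\ge c\lambda$ by (\ref{eq:facts}), and
$\operatorname{Var}w\le\E w$. Chebyshev's inequality, applied to $\sum w$ and
to $\sum\zeta$, shows that with probability at least $1-c/\lambda$
\begin{align}
|\hat r-r|=\frac{|\sum\zeta|}{\sum w}
\lesssim\frac{\omega\delta}{\sqrt{n_w\omega^3}}+\delta^2\le c\,h.
\label{eq:rhat}
\end{align}

\subsection{Phase Modulation}
We use the differential detector of \cite{GK14}, with a sweep in place of each
of its two samples. In the first and in the last
$\ell=\lceil L\varepsilon^2\rceil$ samples of the symbol, the rotation is zero
and both converters sweep $[-\lambda,\lambda]$. These samples lie within time
$2\varepsilon^2$ of a symbol boundary. Lemma~\ref{lem:sweep} applies with
\begin{align}
v=\lambda\varepsilon,\qquad
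g\le\frac{2\lambda}{M\varepsilon^2}\le2\lambda\varepsilon,\qquad
g\sigma\le2\lambda\varepsilon^2.
\end{align}
Outside a negligible event, the sweeps on the two sides of time $m-1$ therefore
estimate $X_{m-1}e^{j\Theta(m-1)}$ and $X_me^{j\Theta(m-1)}$ with errors
$\lesssim\varepsilon$. Both numbers have modulus at least $1/2$. Adding the
difference of the estimated angles to $\arg X_{m-1}$ gives $\arg X_m$ with error
$\lesssim\varepsilon$.

Together with (\ref{eq:rhat}), this gives a rectangle in the coordinates
$(|X_m|,\arg X_m)$ that is determined by the schedule, $\B^n$ and $X_{m-1}$. It
has a fixed area $A\lesssim h\varepsilon$ and misses $X_m$ with probability at
most $c/\lambda$. For a given periodic schedule this probability is the same for
all $m\ge2$, so some deterministic schedule satisfies the same bound.

In these coordinates the input density is $1/\pi$. Let $Q_m$ be the equal
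mixture of the input density and the uniform density on the rectangle. Then
\begin{align}
I(X^n;\B^n)&\stackrel{(a)}{\ge}\sum_{m=2}^nI(X_m;\B^n,X_{m-1})
\stackrel{(b)}{\ge}\sum_{m=2}^n\E\log\big(\pi Q_m(X_m)\big)\nonumber\\
&\ge(n-1)\Big[\Big(1-\frac c\lambda\Big)\log\frac\pi A-\log2\Big].
\end{align}
Step $(a)$ uses the chain rule and the independence of the inputs, and $(b)$
uses the non-negativity of relative entropy. Since
$\log(1/(h\varepsilon))=O(\lambda)$, the lower bound in (\ref{eq:goal}) follows.

\section{Upper Bound on Capacity}
\label{sec:upper}
Fix any schedule and input, and let $S_m=X_me^{j\Theta(m-1)}$. Given $S_m$, the
output $\B_m$ is independent of $(X^n,\B^{m-1})$. Hence
\begin{align}
I(X^n;\B^n)\le\sum_{m=1}^nI(S_m;\B_m)
=\sum_{m=1}^n\big[I(R_m;\B_m)+I(\Phi_m;\B_m|R_m)\big] \label{eq:single}
\end{align}
where $R_m=|X_m|$, and $\Phi_m=\arg S_m$ is uniform and independent of $R_m$.

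We consider one symbol, drop its index, and shift time so that it occupies
$(0,1]$. From now on $\Theta(t)$ is the phase of the signal, with
$\Theta(0)=\Phi$. We extend it to a stationary Wiener process on the circle for
all real $t$. Converter $q=1,\ldots,2L$ has a sampling time $t_q$ and a
direction $\psi_q$. Given $R=r$, its input is $z_q+\sigma Z_q$, where
\begin{align}
z_q=r\cos\phi_q,\qquad\phi_q=\Theta(t_q)-\psi_q.
\end{align}
Each $\phi_q$ is uniform. The $Z_q$ are i.i.d. standard Gaussian because the two
directions used for a sample are orthogonal.

Let $P_q(b|z)$ be the law of the output of converter $q$ given $z_q=z$, and let
$J_q(z)$ be its Fisher information. The score is $\E[Z_q|b]/\sigma$, so
$\sigma^2J_q\le1$. Suppose the nearest threshold is at distance $d\ge\sigma$
from $z$. The cell containing $z$ then has probability at least $1/2$. Using
$\E Z_q=0$ for this cell and the Cauchy--Schwarz inequality for all cells, we
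get $\sigma^2J_q(z)\le3\E[Z_q^2\,1\{|Z_q|\ge d/\sigma\}]$. Thus, for every
distance $d\ge0$,
\begin{align}
J_q(z)\le\frac{c}{\sigma^2}e^{-d^2/(4\sigma^2)},\qquad
\int J_q(z)\,dz\le\frac{cK}{\sigma},\qquad
\int\sum_b|\partial_zP_q(b|z)|\,dz\le2K. \label{eq:fisher}
\end{align}
The last bound holds because each threshold contributes one Gaussian density to
the derivatives of two cell probabilities.

\subsection{Amplitude Modulation}
Let $P_r$ be the law of $\B$ given $R=r$. If $R$ takes values in an interval
$\mathcal I$, then Shtarkov's output distribution \cite{Shtarkov}, which is
proportional to $\sup_{r\in\mathcal I}P_r(b)$, gives
\begin{align}
I(R;\B)\le\log\sum_b\sup_{r\in\mathcal I}P_r(b)
\le\log\Big(1+\int_{\mathcal I}\|\partial_rP_r\|_1\,dr\Big).
\label{eq:shtarkov}
\end{align}
We will show that
\begin{align}
\int_0^\lambda\|\partial_rP_r\|_1\,dr\lesssim\frac1h. \label{eq:length}
\end{align}

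The integrand is the maximum of $\partial_r\E_rF(\B)$ over functions $F$ with
$|F|\le1$. Put $\bar F(z)=\E[F(\B)|z_1,\ldots,z_{2L}]$. For a parameter
$V\ge0$, let $\chi(\phi)$ be $\cot\phi$ clipped to $[-V,V]$, and let
$f(\phi)=\cos\phi-\chi(\phi)\sin\phi$. Then
\begin{align}
\partial_r\E_rF(\B)
=\underbrace{\sum_q\E[\partial_q\bar F(z)f(\phi_q)]}_{T_{\rm tan}(r,F)}
+\underbrace{\sum_q\E[\partial_q\bar F(z)\chi(\phi_q)\sin\phi_q]}
_{T_{\rm obl}(r,F)}. \label{eq:split}
\end{align}

The first term involves only nearly tangent thresholds. Indeed
$|f(\phi)|\le|\cos\phi|\,1\{|\cot\phi|>V\}$, and
$p_V=\Pr[|\cot\phi_q|>V]\le\min\{1,1/V\}$. Given the phase path, the scores of
the converters are independent and have mean zero. We therefore have both
\begin{align}
|T_{\rm tan}|^2\le\sum_q\E[f(\phi_q)^2J_q(z_q)]\qquad\text{and}\qquad
|T_{\rm tan}|\le\sum_q\E\Big[|f(\phi_q)|\sum_b|\partial_zP_q(b|z_q)|\Big].
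\label{eq:tanpoint}
\end{align}
Integrate over $r$ for fixed $\phi_q$, substitute $z=r\cos\phi_q$, and use
(\ref{eq:fisher}). With the Cauchy--Schwarz inequality for the first bound, this
yields
\begin{align}
\int_0^\lambda\max_F|T_{\rm tan}|\,dr
\lesssim\min\big\{\sqrt{Mp_V/\sigma},\ Mp_V\big\}. \label{eq:tan}
\end{align}

The second term requires a fact about straight lines. The line
$\{y:\operatorname{Re}(ye^{-j\psi})=a\}$ meets the circle of radius $r>|a|$ at
the angles $\theta(r)=\psi\pm\arccos(a/r)$. We call each of these two functions
a \emph{branch}. It satisfies $r\theta'(r)=\cot(\theta(r)-\psi)$, and we call
$u(r)=\chi(\theta(r)-\psi)$ its \emph{clipped velocity}.

\begin{lemma}\label{lem:lines}
Let $V\ge1$ and $x>0$. For any two branches $\theta,\tilde\theta$ with clipped
velocities $u,\tilde u$,
\begin{align}
\int u^2\,\frac{dr}r\le c(1+\log V),\qquad
\int|u-\tilde u|\,1\{|\theta-\tilde\theta|\le x\}\,\frac{dr}r\le2x
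\end{align}
where each integral is over the radii at which its branches exist.
\end{lemma}
\begin{IEEEproof}
If $a=0$, then $u=0$. Otherwise the substitution $r=|a|/\cos\phi$ turns the
first integral into
$\int_0^{\pi/2}\min\{V,\cot\phi\}^2\tan\phi\,d\phi
\le\int_0^{\pi/2}\min\{V,1/\phi\}\,d\phi$.

Clipping is a contraction, so
$|u-\tilde u|/r\le|(\theta-\tilde\theta)'|$. If
$\theta(r)-\tilde\theta(r)=y$ modulo $2\pi$, then $re^{j\theta(r)}$ lies on the
first line and also on the second line rotated by $y$ about the origin. For all
but two values of $y$ these lines are not parallel, so at most one $r$
qualifies. Changing variables from $r$ to $y$ proves the second bound.
\end{IEEEproof}

\begin{lemma}\label{lem:obl}
For $1\le V\le M$ and every schedule,
\begin{align}
\int_{1/\SNR}^\lambda\max_F|T_{\rm obl}|\,dr
\lesssim\sqrt{M/\delta+VM\nu}.
\end{align}
\end{lemma}
\begin{IEEEproof}
We write $T_{\rm obl}$ as the effect of moving the threshold crossings along the
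circle. We then imitate that motion by an adapted shift of the phase path, using
integration by parts in the manner of Bismut \cite{Bismut}.

\emph{1) Crossings.}
Fix the additive noise $Z=(Z_q)$. A threshold $a$ of converter $q$ becomes the
line $\operatorname{Re}(ye^{-j\psi_q})=a-\sigma Z_q$. Index the branches of
these lines that exist at radius $r$ by $i$. There are at most $4M$. Branch $i$
gives a \emph{crossing} $(t_i,\theta_i)$, where $t_i$ is the time of its
converter, and has clipped velocity $u_i$. Except for finitely many $r$, the
crossings are distinct and no line is tangent to the circle.

Now $F(\B)$ is a function of the $L$ sampled phases that is constant on products
of arcs. Let $G_i$ be its jump as $\Theta(t_i)$ increases through $\theta_i$
with the other sampled phases held fixed, so that $|G_i|\le2$. For a bounded
functional $H$ of the path, define
\begin{align}
D_i[H]=\frac1{2\pi}\E[HG_i\,|\,\Theta(t_i)=\theta_i,Z].
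\end{align}
We claim that
\begin{align}
T_{\rm obl}=-\frac1r\,\E_Z\sum_iu_iD_i[1]. \label{eq:flux}
\end{align}
To see this, note that $\partial_q\bar F$ is a sum over the thresholds $a$ of
converter $q$. Each term is the density of $\sigma Z_q$ at $a-r\cos\phi_q$ times
the mean change of $F$ when that converter's input rises through $a$. On each of
the half circles $\sin\phi_q>0$ and $\sin\phi_q<0$, change variables from the
uniform angle $\phi_q$ to the noise value $a-r\cos\phi_q$. The Jacobian is
$r|\sin\phi_q|$, and $G_i$ is $-\operatorname{sgn}(\sin\phi_q)$ times the change
of $F$. This gives (\ref{eq:flux}).

We keep $Z$ fixed until the end of the proof. Let $U$ be a deterministic
piecewise linear continuous function of compact support that vanishes up to time
$t_0$. Let $H$ be bounded and determined by the path up to $t_0$. Then
\begin{align}
\sum_iU(t_i)D_i[H]=\frac1\gamma\,\E\Big[F(\B)\,H\int U'(t)\,d\Theta(t)\Big].
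\label{eq:ibp}
\end{align}
Both sides are the derivative at $x=0$ of $\E[HF]$ when $\Theta$ is replaced by
$\Theta+xU$, a shift that leaves $H$ unchanged. The right side comes from the
Cameron--Martin formula. The left side comes from differentiating the endpoints
of the arcs, as the phases sampled after $t_0$ have a smooth conditional density.

\emph{2) An adapted shift.}
Let $\delta_m=2^{-m}\delta$ and $\tau_m=\delta_m^2$ for $m=0,\ldots,m_*$, where
$m_*=O(\lambda)$ is the first index with $\delta_m\le M^{-2}$. For integers $p$,
define the random boxes
\begin{align}
\mathcal Q_{m,p}=\big\{(t,\theta):\ |t-p\tau_m|<\tau_m,\ \
|\theta-\Theta((p-1)\tau_m)|\le\lambda\delta_m\big\}.
\end{align}
A box is \emph{occupied} if it contains a crossing. In that case let $i(m,p)$ be
the smallest index of a crossing in it. Starting from $U_{-1}=0$, put
\begin{align}
U_m(t)=U_{m-1}(t)+\sum_pH_{m,p}\,\Lambda(t/\tau_m-p)
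\end{align}
where $H_{m,p}=u_{i(m,p)}-U_{m-1}(p\tau_m)$ for an occupied box and $H_{m,p}=0$
otherwise. The function $U_m$ is linear between multiples of $\tau_m$, it equals
$u_{i(m,p)}$ at $p\tau_m$ if the box is occupied, and $|U_m|\le V$.

Call $(m-1,p')$ a \emph{parent} of $(m,p)$ if
$|p'\tau_{m-1}-p\tau_m|<\tau_{m-1}$. The value $U_{m-1}(p\tau_m)$ is a convex
combination of the values $U_{m-1}(p'\tau_{m-1})$ at the parents. The grids are
nested, so the time interval of a box lies inside that of each parent. By
induction, $U_m(p\tau_m)$ and $H_{m,p}$ are determined by the path up to time
$(p-1)\tau_m$. We may thus apply (\ref{eq:ibp}) to every term, and
$U_m'-U_{m-1}'$ is adapted. It\^o's isometry gives
\begin{align}
\Big|\sum_iD_i[U_{m_*}(t_i)]\Big|
\le\frac1{\sqrt\gamma}\sum_{m=0}^{m_*}\sqrt{\mathcal E_m},\qquad
\mathcal E_m=\E\int(U_m'-U_{m-1}')^2dt\le\frac4{\tau_m}\sum_p\E H_{m,p}^2.
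\label{eq:ito}
\end{align}

\emph{3) Cost and accuracy of the shift.}
Let $\mathcal G$ be the event that
$|\Theta(t)-\Theta(t')|\le\lambda\delta_m$ for all $m\le m_*$ and all
$t,t'\in[-2,3]$ with $|t-t'|\le8\tau_m$. Its complement is negligible by the
reflection principle and a union bound. The event depends only on increments, so
this remains true given $\Theta(t_i)=\theta_i$. On $\mathcal G$, every occupied
box with $m\ge1$ is contained in the box of each of its parents.

Write $i\sim_mi'$ if $|t_i-t_{i'}|\le2\tau_m$ and
$|\theta_i-\theta_{i'}|\le2\lambda\delta_m$. Any two crossings in a common box
of level $m$ are related in this way. Define
\begin{align}
\Sigma_m(r)=\sum_{(i,i'):\,i\sim_mi'}|u_i-u_{i'}|
\end{align}
which does not depend on the phase path. On $\mathcal G$, for $m\ge1$,
\begin{align}
H_{m,p}^2\le\sum_{i:\,(t_i,\theta_i)\in\mathcal Q_{m,p}}\ \
\sum_{i':\,i'\sim_{m-1}i}(u_i-u_{i'})^2.
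\end{align}
A crossing lies in the time intervals of at most two boxes of level $m$. It lies
in each of these boxes with probability at most $\lambda\delta_m/\pi$, because
$\Theta((p-1)\tau_m)$ is uniform. Also $|u_i-u_{i'}|\le2V$. Outside
$\mathcal G$, the sum $\sum_pH_{m,p}^2/\tau_m$ is bounded by a power of $\SNR$.
Up to negligible terms, we obtain
\begin{align}
\mathcal E_0\le\frac{c\lambda}{\delta}\sum_iu_i^2,\qquad
\mathcal E_m\le\frac{c\lambda V}{\delta_m}\,\Sigma_{m-1}(r)\quad(m\ge1).
\label{eq:energy}
\end{align}
Next, if $\mathcal G$ holds and $\Theta(t_i)=\theta_i$, then crossing $i$ lies
in each box of level $m_*$ whose time interval contains $t_i$. In that case
$U_{m_*}(t_i)$ is a convex combination of values $u_{i'}$ with
$i'\sim_{m_*}i$. Up to a negligible term,
\begin{align}
\Big|\sum_iD_i[u_i-U_{m_*}(t_i)]\Big|\le\Sigma_{m_*}(r). \label{eq:resid}
\end{align}

\emph{4) Integration over the radius.}
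At most $cMK(1+L\delta^2)=cM\nu$ pairs of branches have times within $2\delta^2$
of each other. Lemma~\ref{lem:lines} therefore gives
$\int\Sigma_m\,dr/r\le c\lambda M\nu\delta_m$. With all integrals taken over
$[1/\SNR,\lambda]$, we conclude from Lemma~\ref{lem:lines} and (\ref{eq:energy})
that
\begin{align}
\int\mathcal E_0\frac{dr}r\lesssim\frac M\delta,\qquad
\int\mathcal E_m\frac{dr}r\lesssim VM\nu\quad(m\ge1),\qquad
\int\Sigma_{m_*}\frac{dr}r\lesssim1.
\end{align}
Add (\ref{eq:ito}) and (\ref{eq:resid}), whose right sides do not depend on $F$.
Integrate against $dr/r$, which has total mass $O(\lambda)$, and apply the
Cauchy--Schwarz inequality. The resulting bound is uniform in $Z$, so
(\ref{eq:flux}) completes the proof.
\end{IEEEproof}

We can now prove (\ref{eq:length}). With $V=0$ the term $T_{\rm obl}$ vanishes.
If $\nu\delta>1$, then (\ref{eq:tan}) with $V=0$ gives $\sqrt{M/\sigma}=1/h$ and
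we are done.

Let $\nu\delta\le1$, so that $1/h=\sqrt{M/\delta}$. Taking $V=0$ in
(\ref{eq:tanpoint}) shows that $\|\partial_rP_r\|_1\le\sqrt{2\,\SNR}$, so the
radii below $1/\SNR$ contribute at most $1$. For the other radii take
$V=1/(\nu\delta)$. Lemma~\ref{lem:obl} bounds the oblique part by
$\lesssim\sqrt{M/\delta}$. For the tangent part, $p_V\le\nu\delta$ and one of
the conditions (\ref{eq:delta}) is an equality. If it is the first, then
$\sqrt{Mp_V/\sigma}\le\sqrt{M/\delta}$. If it is the second, then
$Mp_V\le\sqrt{\lambda M/\delta}$. Either way (\ref{eq:tan}) gives
(\ref{eq:length}).

It remains to allow amplitudes above $\lambda$. Let
$p=\Pr[R>\lambda]\le\E R^2/\lambda^2$. A receiver that knows the phase path and
the unquantized samples sees $R$ in Gaussian noise of variance $1/(2\,\SNR)$.
Hence
\begin{align}
p\,I(R;\B\,|\,R>\lambda)\le\frac p2\log\Big(1+\frac{2\,\SNR\,\E R^2}{p}\Big)
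\le c\,\E R^2
\end{align}
where we used that the middle expression increases with $p$. Revealing whether
$R>\lambda$ costs at most $\log2$. By (\ref{eq:shtarkov}) and (\ref{eq:length}),
\begin{align}
I(R;\B)\le\log\frac1h+c\log\lambda+c\,\E R^2. \label{eq:ampUB}
\end{align}

\subsection{Phase Modulation}
Condition on $R=r$ and let $0<\tau\le1$. Write $P_{q,\theta}$ for the output law
of converter $q$ when $\Theta(t_q)=\theta$. Let $\tilde P_{q,\theta}$ be its
mixture with the uniform law on the outputs, the latter having weight
$\SNR^{-2}$. We have
\begin{align}
I(\Phi;\B|R=r)&\le I(\Phi;\Theta(\tau))+I(\Phi;\B|\Theta(\tau),R=r)\nonumber\\
&\stackrel{(a)}{\le}\log\frac c{\sqrt\tau}+\sum_{q:\,t_q\le\tau}
\E\,D\big(P_{q,\Theta(t_q)}\,\big\|\,\tilde P_{q,\Theta(\tau)}\big).
\label{eq:genie}
\end{align}
For the first term in $(a)$, the wrapped Gaussian density is at most
$c/\sqrt\tau$. For the second, the outputs after time $\tau$ can be dropped by
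the Markov property. The remaining outputs are independent given the phase path,
and we use the product of the $\tilde P_{q,\Theta(\tau)}$ as an auxiliary output
law.

Let $d_H^2(P,P')=\sum_b(\sqrt{P(b)}-\sqrt{P'(b)})^2$. For $0\le x\le x_0$ and
$x_0\ge1$, we have the elementary inequality
$x\log x-x+1\le c(1+\log x_0)(\sqrt x-1)^2$. The likelihood ratios in
(\ref{eq:genie}) are at most $(K+1)\SNR^2$. With the triangle inequality for
$d_H$, it follows that
\begin{align}
D(P_{q,\theta}\|\tilde P_{q,\theta+x})
\le c\lambda\big(d_H^2(P_{q,\theta},P_{q,\theta+x})+\SNR^{-2}\big).
\end{align}

We bound the average of $d_H^2$ over uniform $\theta$ in two ways. First, use
the same additive noise at the two phases. The outputs differ only if one of at
most $2K$ crossings lies between $\theta$ and $\theta+x$, so the average is at
most $cK|x|$. Second, the Cauchy--Schwarz inequality along the arc and
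(\ref{eq:fisher}) bound it by
\begin{align}
\frac{x^2}{8\pi}\int_{-\pi}^{\pi}r^2\sin^2\phi\;J_q(r\cos\phi)\,d\phi
\le\frac{c\,rKx^2}{\sigma}.
\end{align}
The increment from time $t_q$ to time $\tau$ is independent of $\Theta(t_q)$ and
has variance at most $\gamma\tau$. There are $2\lfloor L\tau\rfloor$ terms in
(\ref{eq:genie}), so
\begin{align}
I(\Phi;\B|R=r)\le\frac12\log\frac1\tau+c
+c\lambda K\lfloor L\tau\rfloor\min\Big\{\sqrt\tau,\frac{r\tau}\sigma\Big\}.
\label{eq:phasegen}
\end{align}
Choose $\tau=\varepsilon^2/(\lambda(1+r))$. The last term vanishes if
$\varepsilon=L^{-1/2}$. It is bounded if $\varepsilon=M^{-1/3}$ or
$\varepsilon=(\sigma/M)^{1/4}$, by the first or second entry of the minimum,
respectively. Therefore
\begin{align}
I(\Phi;\B|R)\le\log\frac1\varepsilon+c\log\lambda+c\,\E R^2. \label{eq:phaseUB}
\end{align}
Insert (\ref{eq:ampUB}) and (\ref{eq:phaseUB}) into (\ref{eq:single}) and use
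the power constraint. This gives the upper bound in (\ref{eq:goal}) and proves
Theorem~\ref{thm:main}.

\subsection{Zero Thresholds}
To prove Theorem~\ref{thm:sign}, let $v=r/\sigma$ and
$i_*=\lceil\log_2L\rceil$. Divide the amplitudes into the classes
$2^i\le1+v<2^{i+1}$ for $0\le i<i_*$, and a last class $1+v\ge2^{i_*}$.
Revealing the class costs $O(\log\lambda)$. With a single threshold at zero,
(\ref{eq:fisher}) and (\ref{eq:tanpoint}) for $V=0$ give
\begin{align}
\|\partial_vP_{\sigma v}\|_1^2
\le cL\,\E\big[\cos^2\phi\;e^{-v^2\cos^2\phi/4}\big]\le\frac{cL}{(1+v)^3}
\end{align}
where $\phi$ is uniform. By (\ref{eq:shtarkov}), the amplitude carries at most
$\log(1+c\sqrt{2^{-i}L})$ within class $i$. For the phase, apply
(\ref{eq:phasegen}) with $\tau=(2^iL)^{-1/2}/\lambda$ if $i<i_*$, and with
$\tau=L^{-2/3}/\lambda$ in the last class. Up to $O(\log\lambda)$, the two
contributions add up to at most
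$\frac12\log(2^{-i}L)+\frac14\log(2^iL)\le\frac34\log L$ in the former case, and
to at most $\frac13\log L$ in the latter. Theorem~\ref{thm:sign} now follows
from (\ref{eq:single}).

\section{Conclusion}
\label{sec:conc}
For non-adaptive scalar converters and $\SNR^\alpha$ samples per symbol,
$0<\alpha\le1$, we found the exact trade-off between sampling rate, resolution
and pre-log on the discrete-time Wiener phase noise channel. At the square-root
sampling rate, the pre-log rises linearly from $49/96$ to $3/4$ as the
resolution grows from one bit to $\frac14\log_2\SNR$ bits per converter. One-bit
converters reach $3/4$ only at $\alpha=1$. Three cases are not settled here: the
model with fading caused by the receive filter \cite{GK17}, thresholds that
adapt to earlier outputs, and receivers that cannot rotate their samples. The
upper bound covers the last of these, but our lower bound uses the rotations.

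\end{document}
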